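# Spectral Identifiability for Overcomplete World Models: A Lag Threshold, Geodesic Cuts, and the Sharp Cost of Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent width of a world model is usually chosen before the dimension of its environment is known. Mai et al. [2026] proved that a diagonal world model with zero multi-lag loss recovers the factors of a linear system, provided that its width $m$ equals the state dimension $D$. We treat every width, with no assumption on the learned encoder, decoder, or poles. First, for each stable system and a loss with sufficiently many lags (linear in $m$), we show that the worst-case factor misalignment at loss $\varepsilon^2$ is of exact order $\min\{1,\varepsilon e^{\mu m}/m\}$. Here $\mu$ is the Grötzsch modulus of the hyperbolically closest pair of poles from different factors. Second, zero loss on lags $0,\dots,H$ forces alignment if and only if $H\ge m-D+1$. At this threshold recovery is already Lipschitz stable, with sharp exponent $m-D+1$ in the inverse spectral gap. The main tool is a bound on the integral of a reciprocal Blaschke product along a geodesic separating two prescribed points.

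## 1 Introduction

A world model is easier to interpret when independent parts of the environment are carried by separate groups of latent coordinates. Mai et al. [2026] found a spectral mechanism for this separation. Let the transition matrix $A=\bigoplus_kA_k$ have disjoint factor spectra, and fit its powers by $C\Lambda^hE$ with $\Lambda$ diagonal. Their identifiability theorem (Theorem 3) says that, for square $C$ and $E$, zero loss yields coordinate sets $I_k$ with $CP_{I_k}E=\Pi_k$, the projector onto factor $k$.

That theorem leaves two questions open. One concerns width: its rectangular extension assumes that the image of $E$ is $\Lambda$-invariant. The other concerns nonzero loss: its stability companion (their Theorem 4) depends on $\|C\|\|E\|$, on the distance from the learned poles to a contour, and on $\|EC-I\|$. The last quantity is at least one whenever $m>D$, so that bound cannot tend to zero for a wider model.

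We answer both questions in terms of the loss alone. Theorem 1 determines the worst-case recovery error, up to constants independent of the width and the loss. Theorem 2 gives the least number of lags that suffices and proves stability there. Proposition 1 then locates, to within an additive constant, the largest width at which a given loss still certifies alignment.

A wide model can place poles with large, nearly cancelling residues on the two sides of any fixed contour. We therefore choose the contour after seeing the poles, and prove that a sufficiently good one always exists. The matching lower bound uses a chain of latent coordinates between two factors, weighted so that every way of dividing the chain leaves an error.

## 2 Related Work

**Identifiability of world models.** The setting, the loss, the criterion $CP_{I_k}E\approx\Pi_k$, and the use of resolvent integrals come from Mai et al. [2026], which is the closest earlier work. Zhang et al. [2026] identify the state of a controlled world model up to an orthogonal transformation, an ambiguity that does not single out factor coordinates.

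**Partial realization and overparameterization.** Whether finitely many Markov parameters determine a system is a classical question [Tether, 1970; Gragg and Lindquist, 1983]. The zero-loss sufficiency in Theorem 2(a) is an argument of that kind, and we claim no novelty for it. Cohen-Karlik et al. [2023] prove extrapolation at any width for symmetric linear recurrent networks with tied input and output weights. Their proof uses positivity of a spectral measure, and its approximate version assumes bounded parameters and gives Hölder rates. Our residues are arbitrary complex matrices.

**Conditioning of pole recovery.** Batenkov et al. [2021] obtain sharp separation exponents for clustered super-resolution, with a known number of nodes and constants depending on that number. Pham et al. [2026] obtain separation exponents for overfitted hidden Markov models of fixed size. Li et al. [2025] show that pole identification can require exponentially many samples in the system order. In Theorem 1 the true system is fixed and the fitted order grows, and we find both the exponential base and the polynomial correction.

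**Classical tools.** Conformal moduli and hyperbolic geodesics are familiar in the approximation of analytic functions [Fisher and Micchelli, 1980; Baratchart et al., 2016]. Lemma 1 collects standard facts of this type, including a bound going back to Zolotarev. We also borrow the projection of zeros onto a line [Pólya, 1928], Cartan's idea of choosing a contour on which a polynomial is not small, symmetric rearrangement [Hardy et al., 1952], and the Chebyshev barycentric weights with their aliasing formula [Trefethen, 2013]. To our knowledge, the cut estimate in Lemma 2 and the two-sided recovery bounds are new.

## 3 Theoretical Framework

We state the results with proof sketches. Complete proofs are in Appendix A.

### 3.1 Definitions

**Assumption 1 (Spectral factors).** The space $\mathbb C^D=\bigoplus_{k=1}^KU_k$ is an orthogonal sum of $K\ge2$ nonzero subspaces, with orthogonal projectors $\Pi_k$. The matrix $A=\bigoplus_kA_k$ is diagonalizable, and the spectra $\sigma_k=\operatorname{spec}(A_k)$ are pairwise disjoint.

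**Definition 1 (Model and loss).** A model of width $m$ consists of $C\in\mathbb C^{D\times m}$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $E\in\mathbb C^{m\times D}$. Its residuals and loss are
$$\Delta_h=C\Lambda^hE-A^h,\qquad \mathcal L_H=\sum_{h=0}^H\|\Delta_h\|_F^2 .$$
The weights may be arbitrarily large, and the poles may be repeated or unstable.

**Definition 2 (Misalignment).** Let $P_S$ be the coordinate projector of $S\subseteq\{1,\dots,m\}$. Put
$$\operatorname{mis}(C,\Lambda,E)=\min_{I_1,\dots,I_K\ \text{disjoint}}\ \max_k\|CP_{I_k}E-\Pi_k\|_{\rm op}.$$
For $m\ge D$, let $\omega(m,H,\varepsilon)$ be the supremum of $\operatorname{mis}$ over models of width $m$ with $\mathcal L_H\le\varepsilon^2$.

Empty sets give $\operatorname{mis}\le1$, so the value $1$ means that no grouping does better than selecting no coordinates at all. If $m<D$, then some $|I_k|<\dim U_k$, and $\operatorname{mis}=1$ by rank. We therefore take $m\ge D$ and write
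$$n:=m-D+1 .$$
Unassigned coordinates jointly contribute $\Delta_0-\sum_k(CP_{I_k}E-\Pi_k)$ to $CE$, which is small when the loss and the recovery errors are small.

**Definition 3 (Grötzsch modulus).** For points of the unit disc $\mathbb D$, let $\varphi_a(z)=(z-a)/(1-\bar az)$ and $\operatorname{ph}(a,b)=|\varphi_a(b)|$. For $a\ne b$, let $[a,b]$ be the hyperbolic geodesic segment. Define $\mu(a,b)$ by requiring $\mathbb D\setminus[a,b]$ to be conformally equivalent to $\{1<|w|<e^{\mu(a,b)}\}$.

With $p=\operatorname{ph}(a,b)$ and $\mathbf K$ the complete elliptic integral of the first kind,
$$\mu(a,b)=\frac\pi2\,\frac{\mathbf K(\sqrt{1-p^2})}{\mathbf K(p)},\qquad \frac1p<e^{\mu(a,b)}<\frac4p .$$
The modulus decreases strictly from $\infty$ to $0$ as $p$ increases from $0$ to $1$ [Lehto and Virtanen, 1973, Ch. II].

### 3.2 The Sharp Cost of Latent Width

**Theorem 1 (Sharp factor recovery at every width).** *Suppose Assumption 1 holds and $A$ has spectral radius $\rho<1$. Let*
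$$\mu=\max\{\mu(a,b):a\in\sigma_k,\ b\in\sigma_l,\ k\ne l\}.$$
*There are $c_1,c_2>0$, $L\in\mathbb N$ and $r<1$, depending only on $D$ and the factor spectra, such that for all $m\ge D$, $H\ge Lm$ and $\varepsilon\ge0$,*
$$\min\Big\{1,\ c_1\varepsilon\frac{e^{\mu m}}m\Big\}\ \le\ \omega(m,H,\varepsilon)\ \le\ \min\Big\{1,\ c_2\varepsilon\frac{e^{\mu m}}m\Big\}.\tag{1}$$
*More precisely, the following hold.*

*(a) If $H\ge Lm$ and $\mathcal L_H\le\varepsilon^2$, there are disjoint sets $I_k$, determined by the learned and true poles alone, with*
$$\|CP_{I_k}\Lambda^hE-A^h\Pi_k\|_F\le c_2\,r^h\,\varepsilon\,\frac{e^{\mu m}}m\qquad\text{for all }k\text{ and all }h\ge0.\tag{2}$$

*(b) For every $H\ge0$,*
$$\omega(m,H,\varepsilon)\ge\min\Big\{1,\ \frac\varepsilon2\sqrt{\frac{1-\rho}{1+\rho}}\ \frac{\sinh(n\mu)}n\Big\}.\tag{3}$$

*Proof sketch.* A polynomial of degree $O(m)$ cancels the poles of the difference between the learned and true transfer functions. This bounds the difference in terms of $\varepsilon/|B|$, for a Blaschke product $B$ of some degree $N$. Between any two true poles from different factors, we find a geodesic on which $\int|dz|/|B|=O(e^{N\mu}/N)$. These geodesics cut the disc into cells, and summing residues cell by cell gives (2).

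For (3), place the spare poles along the shortest geodesic between two factors. Give the resulting chain cross-factor residues proportional to $\frac12,-1,1,\dots,\pm\frac12$. Any subset containing exactly one endpoint has a half-integer sum, while the moments of the whole chain are exponentially small. □

**Interpreting the rate.** Each extra coordinate multiplies the worst-case error by asymptotically $e^\mu$. Lags beyond $Lm$ improve it by at most a constant factor. The constants do not involve the conditioning of the eigenvectors of $A$. The models proving (3) are stable and have $\|C\|_F,\|E\|_F=O(\sqrt m)$ for fixed $A$, so the exponential growth does not come from exponentially large weights.

**Extension to controlled and partially observed systems.** The proof of (a) uses only rationality and the location of the poles. It therefore applies to non-diagonalizable $A$. It also applies to targets $C_\star A^hE_\star$ with arbitrary output and input matrices, with $C_\star A^h\Pi_kE_\star$ in place of $A^h\Pi_k$.

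### 3.3 The Exact Lag Threshold

**Theorem 2 (One more lag for each extra coordinate).** *Suppose Assumption 1 holds and $m\ge D$.*

*(a) $\omega(m,H,0)=1$ if $H<n$, and $\omega(m,H,0)=0$ if $H\ge n$.*

*(b) Suppose also that $\|A\|_{\rm op}\le1$. Let $\delta$ be the least Euclidean distance between different factor spectra, $q$ the number of distinct eigenvalues, and $\kappa$ the condition number of an eigenvector matrix of $A$. Then*
$$\min\Big\{1,\ \frac{\varepsilon}{4n}\Big(\frac4\delta\Big)^n\Big\}\ \le\ \omega(m,n,\varepsilon)\ \le\ q\kappa^2\sqrt{n+1}\,\Big(\frac{128}\delta\Big)^n\varepsilon .\tag{4}$$

The upper bound persists for all $H\ge n$. If $\alpha=\|A\|_{\rm op}>1$, it holds with $\delta/\alpha$ in place of $\delta$, because dividing $A$ and $\Lambda$ by $\alpha$ does not increase the loss. Unstable systems are thus included.

*Proof sketch.* A Schur complement writes the inverse of the learned transfer function as $zI-A-\Sigma(z)$, where $\Sigma$ has a scalar denominator of degree $m-D$. The first $n+1$ residuals control its numerator. Chebyshev's extremal inequality supplies a contour on which the denominator is not small. The lower bounds use the same chain as Theorem 1, placed at Chebyshev points of a straight segment. □

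**Comparison with the square case.** For $m=D$, part (a) gives the alignment conclusion of Mai et al. Part (b) gives $\operatorname{mis}\le128\sqrt2\,q\kappa^2\varepsilon/\delta$ from lags $0$ and $1$. Unlike their stability bound, this contains no learned quantity other than the loss.

### 3.4 A Consequence for Choosing the Width

**Proposition 1 (Critical width).** *In the setting of Theorem 1, fix $\tau\in(0,1)$. Let $m_\star(\varepsilon)$ be the largest $m\ge D$ with $\omega(m,Lm,\varepsilon)\le\tau$. As $\varepsilon\to0$,*
$$m_\star(\varepsilon)=\frac{\log(1/\varepsilon)+\log\log(1/\varepsilon)}{\mu}+O(1).$$

*Proof sketch.* Invert the two sides of (1). □

## 4 Illustrations

Both examples below are evaluations of formulas; no models were trained.

One spare coordinate already defeats the square-case loss. For $a\ne0$ take
$$A=\begin{bmatrix}a&0\\0&-a\end{bmatrix},\quad C=\begin{bmatrix}1&1&-2\\0&1&0\end{bmatrix},\quad \Lambda=\operatorname{diag}(a,-a,0),\quad E=\begin{bmatrix}1&1\\0&1\\0&1\end{bmatrix}.$$
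Then $CE=I$ and $C\Lambda E=A$, so the loss of Mai et al. vanishes. Nevertheless, for every $S$, some entry of $CP_SE-\Pi_1$ has modulus at least one. The defect first appears at lag $2$, as Theorem 2 predicts.

For the factor spectra $\{0.12,0.28\}$ and $\{0.56,0.73\}$, with $D=4$, one has $e^\mu\approx11.7$. Table 1 evaluates (3).

*Table 1: Residual sizes compatible with misalignment one, for any number of lags.*

| Width $m$ | 8 | 12 | 16 |
|---|---|---|---|
| Approximate $\varepsilon$ | $2.3\times10^{-4}$ | $2.2\times10^{-8}$ | $1.7\times10^{-12}$ |

## 5 Discussion & Conclusion

### 5.1 Discussion

Exact and approximate identifiability place very different demands on a wide model. Exact recovery needs one additional lag per spare coordinate. Certified approximate recovery needs an exponentially smaller loss. By Proposition 1, an accurate multi-lag fit certifies alignment only at widths logarithmic in the inverse residual.

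### 5.2 Limitations & Future Work

The results concern linear dynamics and the worst model with a given loss. Training may select better models. For $n\le H<Lm$ we prove exponential upper and lower bounds, but do not determine the exact base. The constants in Theorem 1 are not uniform in $D$, and the constant $128$ in Theorem 2 is not optimized.

Alignment refers to the products $CP_{I_k}E$. For $m>D$ the encoder alone cannot be identified, since a coordinate with zero decoder column may encode anything.

### 5.3 Conclusion

Spectral factor identifiability holds without square maps, an invariant encoder image, or assumptions on learned poles. It requires exactly the lags $0,\dots,m-D+1$. For a stable system and at least $Lm$ lags, its condition number is of order $e^{\mu m}/m$.

## A Full Proofs

A Blaschke product of degree $N$ is a unimodular constant times a product of $N$ factors $\varphi_\lambda$ with $\lambda\in\mathbb D$. We use the hyperbolic metric $|dz|/(1-|z|^2)$, whose distance is $\operatorname{artanh}\operatorname{ph}$. We also use the standard inequality $\operatorname{ph}(z,w)\ge\operatorname{ph}(|z|,|w|)$.

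### A.1 Proof of Theorem 1

The proof rests on three lemmas.

**Lemma 1 (Conformal facts).** *Let $a\ne b$ in $\mathbb D$ and $\mu=\mu(a,b)$. There is a map $\psi$, holomorphic near $\{e^{-\mu}\le|w|\le e^\mu\}$, with $\psi(1/w)=\psi(w)$, $\psi(1)=a$ and $\psi(-1)=b$, that sends the unit circle onto $[a,b]$. Moreover:*

*(i) Every Blaschke product $B$ of degree $N$ satisfies $\max_{[a,b]}|B|\ge e^{-N\mu}$.*

*(ii) Suppose $|a|,|b|\le\rho<1$. If $g$ is a polynomial whose coefficient vector has Euclidean norm one, then the Laurent coefficients $\hat g_l$ of $g\circ\psi$ satisfy $|\hat g_l|\le e^{-l\mu}\sqrt{(1+\rho)/(1-\rho)}$ for $l\ge0$.*

*Proof.* The map $w\mapsto(w+w^{-1})/2$ sends the open annulus onto the interior of an ellipse. It sends $\{1<|w|<e^\mu\}$ conformally onto that interior minus $[-1,1]$. Take a Riemann map of the ellipse that is real on the real axis; it extends analytically across the boundary. It sends $[-1,1]$ to a geodesic segment of modulus $\mu$. By strict monotonicity of the modulus, a disc automorphism takes this segment to $[a,b]$ with the required orientation.

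Let $\psi$ be the composition of these three maps. It sends the open annulus into $\mathbb D$, and the circle $|w|=e^\mu$ once around the unit circle.

(i) The mean of $\log|B\circ\psi|$ over $|w|=e^s$ is convex in $s$. At $s=\mu$ it equals $0$, and its slope is $N$ by the argument principle. At $s=0$ it is therefore at least $-N\mu$.

(ii) Let $U$ be the harmonic extension of $|g|^2$ from the unit circle, so that $U(0)=1$. The mean of $U\circ\psi$ over $|w|=e^s$ is affine and even in $s$, hence constant. At $s=0$ it is at most $(1+\rho)/(1-\rho)$ by Harnack's inequality, because $[a,b]\subset\{|z|\le\rho\}$. At $s=\mu$ it is the mean of $|g\circ\psi|^2$. Cauchy's formula on $|w|=e^\mu$ and Cauchy–Schwarz give the claim. □

**Lemma 2 (Geodesic cut).** *Let $a\ne b$ in $\mathbb D$. For every Blaschke product $B$ of degree $N\ge1$, there is a complete geodesic $\gamma$, with $a$ and $b$ on opposite sides, such that*
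$$\int_\gamma\frac{|dz|}{|B(z)|}\le c(a,b)\,\frac{e^{N\mu(a,b)}}N .$$

*Proof.* Implied constants depend only on $a$ and $b$, and $\mu=\mu(a,b)$. A fixed disc automorphism changes Euclidean lengths by a bounded factor, so we may assume $b=-a=\tanh\ell$ with $\ell>0$. Multiplying $B$ by $\varphi_a^2\varphi_b^2$ increases the integral and raises the degree by four. We may thus assume that $B$ vanishes at least twice at both $a$ and $b$.

*Step 1: reduction to real zeros.* The unit-speed geodesics
$$\gamma_x(t)=\frac{\tanh x+i\tanh t}{1+i\tanh x\tanh t},\qquad x\in\mathbb R,$$
foliate $\mathbb D$. The real axis is their common perpendicular, so $\gamma_x$ and $\gamma_\xi$ are at distance $|x-\xi|$. For $|x|<\ell$, the geodesic $\gamma_x$ separates $a$ from $b$. Put $J(x)=\int_{\gamma_x}|dz|/|B|$.

Let the zeros of $B$ be $\zeta_j\in\gamma_{\xi_j}$, and let $x_j$ be the point of $[-\ell,\ell]$ nearest to $\xi_j$. Each of $\pm\ell$ occurs at least twice among the $x_j$. Define
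$$f(x)=\prod_{j=1}^N\tanh(x-x_j),\qquad p_j=|\tanh(x-x_j)|,\qquad G(p,y)=\sqrt{\frac{p^2+y^2}{1+p^2y^2}} .$$
The function $G$ is nondecreasing in $p\in[0,1]$ and in $|y|\in[0,1]$.

Fix $x\in(-\ell,\ell)$ with $f(x)\ne0$. The distance $h_j$ from $\zeta_j$ to $\gamma_x$ is attained at some $\gamma_x(t_j)$, and $h_j\ge|x-\xi_j|\ge|x-x_j|$. Move $\gamma_x$ to the imaginary axis and $\gamma_x(t_j)$ to $0$ by an isometry. Then $\zeta_j$ goes to $\pm\tanh h_j$, so
$$\operatorname{ph}(\zeta_j,\gamma_x(t))=G(\tanh h_j,\tanh(t-t_j))\ge G(p_j,\tanh(t-t_j)).$$
Also $|dz|=(1-|\gamma_x(t)|^2)\,dt\le(1-\tanh^2t)\,dt$.

The integral of a product of translates of nonnegative even functions, each nonincreasing in $|t|$, is largest when all are centred at $0$. Indeed, after decomposing into superlevel sets, this says that intervals of given lengths overlap most when concentric. Centring all factors and substituting $y=\tanh t$ gives
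$$J(x)\le\int_{-1}^1\frac{dy}{\prod_jG(p_j,y)} .$$

Set
$$w_j=p_j^{-2}-p_j^2=\operatorname{csch}^2(x-x_j)+\operatorname{sech}^2(x-x_j).$$
Direct calculation gives
$$w_j=-\frac{d^2}{dx^2}\log|\tanh(x-x_j)|,\qquad G(p_j,y)^2\ge p_j^2\Big(1+\frac{y^2w_j}2\Big)\quad(|y|\le1).$$
Since $|x-x_j|\le2\ell$, we have $p_j\asymp|x-x_j|$ and $w_j\asymp(x-x_j)^{-2}$. Now use $\prod_j(1+y^2w_j/2)\ge1+\frac{y^4}4\sum_{i<j}w_iw_j$ and integrate over $\mathbb R$. The result is
$$J(x)\lesssim\frac1{|f(x)|\,V(x)^{1/4}},\qquad V(x):=\sum_{i<j}(x-x_i)^{-2}(x-x_j)^{-2}.\tag{5}$$

*Step 2: a large derivative.* Let $\tilde B=\prod_j\varphi_{\tanh x_j}$, so that $f(x)=\tilde B(\tanh x)$. On the unit circle,
$$\frac{z\tilde B'(z)}{\tilde B(z)}=\sum_j\frac{1-\tanh^2x_j}{|z-\tanh x_j|^2}\ge N\,\frac{1-b}{1+b}.$$
By the argument principle, $\tilde B'$ has exactly $N-1$ zeros in $\mathbb D$. Let $B_1$ be the Blaschke product with these zeros. The minimum principle for $\tilde B'/B_1$ gives $|\tilde B'|\ge N\frac{1-b}{1+b}|B_1|$ in $\mathbb D$. By Lemma 1(i),
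$$M:=\max_{[-\ell,\ell]}|f'|\gtrsim Ne^{-N\mu}.\tag{6}$$

*Step 3: choice of the cut.* By (6), it suffices to find $x\in(-\ell,\ell)$ with $J(x)\lesssim1/M$.

Let $|f'(x_*)|=M$. Since $f'(\pm\ell)=0$, the point $x_*$ is interior, and $f''(x_*)=0$. Relabel so that $x_1$ is a zero nearest to $x_*$, and put
$$d=|x_*-x_1|,\qquad u=\Big(\sum_{j\ge2}(x_*-x_j)^{-2}\Big)^{-1/2},\qquad g(x)=\prod_{j\ge2}\tanh(x-x_j).$$
Here $u>0$, because $x_*$ is not a multiple zero of $f$. The identity $f'^2-ff''=f^2\sum_jw_j$ extends by continuity to the zeros of $f$. At $x_*$ it gives
$$M^2\asymp g(x_*)^2\,(1+d^2/u^2).\tag{7}$$

Suppose first that $d\ge u/4$. Let $W=d^{-2}+u^{-2}=\sum_j(x_*-x_j)^{-2}$. The largest term of this sum is $d^{-2}\le\frac{16}{17}W$, so $2V(x_*)\ge W^2/17$. Then (5) and (7) give
$$J(x_*)\lesssim\frac1{|f(x_*)|\sqrt W}\asymp\frac1M .$$

Suppose instead that $d<u/4$, so that $|g(x_*)|\asymp M$. Take $x=x_*\pm u/2$, with the sign chosen so that $(x-x_*)(\log|g|)'(x_*)\ge0$. Every $x_j$ with $j\ge2$ is at distance at least $u$ from $x_*$. These points include $\pm\ell$, so $x\in(-\ell,\ell)$.

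Between $x_*$ and $x$, the distances to these points change by factors in $[\frac12,\frac32]$. Hence $|(\log|g|)''|\lesssim u^{-2}$ on that interval, and Taylor's theorem gives $|g(x)|\gtrsim M$. Finally $u/4\le|x-x_1|\le3u/4$, so
$$|f(x)|\gtrsim uM,\qquad V(x)\ge(x-x_1)^{-2}\sum_{j\ge2}(x-x_j)^{-2}\gtrsim u^{-4}.$$
Again (5) gives $J(x)\lesssim1/M$. □

**Lemma 3 (An inseparable chain).** *Let $z_0=a$ and $z_n=b$ be eigenvalues of different factors, and let $z_1,\dots,z_{n-1}\in\mathbb C$. Define*
$$\nu_0=\tfrac12,\qquad \nu_j=(-1)^j\ \ (0<j<n),\qquad \nu_n=\tfrac12(-1)^n,\qquad \nu(g)=\sum_{j=0}^n\nu_jg(z_j).$$
*For each $t\in[0,2]$ there is a model of width $m=D+n-1$ with $\operatorname{mis}\ge t/2$ and $\|\Delta_h\|_F=t|\nu(z^h)|$ for all $h\ge0$.*

*Suppose further that $z_j=\psi(e^{i\pi j/n})$, where $\psi$ is holomorphic near the unit circle and $\psi(1/w)=\psi(w)$. Then for every polynomial $g$, with $\hat g_l$ the Laurent coefficients of $g\circ\psi$,*
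$$\nu(g)=2n\sum_{j\ge0}\hat g_{(2j+1)n}.\tag{8}$$

*Proof.* Relabel so that $a\in\sigma_1$ and $b\in\sigma_2$. Diagonalize each block to write $A=\sum_{i=1}^Da_iu_iv_i^*$, where $v_i^*u_j=\delta_{ij}$ and each pair $u_i,v_i$ lies in one factor. Arrange that $a_1=a$, $a_2=b$ and $\|u_1\|=\|v_2\|=1$. Define the model as follows.

| Coordinate | Pole | Column of $C$ | Row of $E$ |
|---|---|---|---|
| $1$ | $a$ | $u_1$ | $v_1^*+t\nu_0v_2^*$ |
| $2$ | $b$ | $u_2+t\nu_nu_1$ | $v_2^*$ |
| $i=3,\dots,D$ | $a_i$ | $u_i$ | $v_i^*$ |
| $D+j$, $\ 0<j<n$ | $z_j$ | $\nu_j\sqrt t\,u_1$ | $\sqrt t\,v_2^*$ |

Then $\Delta_h=t\,\nu(z^h)\,u_1v_2^*$. For any coordinate set $S$,
$$X:=CP_SE-\Pi_1=\sum_{i\in S,\ i\le D}u_iv_i^*-\Pi_1+t\theta\,u_1v_2^*,$$
where $\theta$ is the sum of the weights $\nu_j$ carried by coordinates in $S$. There are three cases.

- If $1\notin S$, then $Xu_1=-u_1$.
- If $2\in S$, then $v_2^*X=v_2^*$.
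- Otherwise $\theta\in\frac12+\mathbb Z$, and $\Pi_1X\Pi_2=t\theta\,u_1v_2^*$.

In every case $\|X\|_{\rm op}\ge t/2$.

For (8), symmetry of $\psi$ gives
$$\nu(g)=\frac12\sum_{j=0}^{2n-1}(-1)^jg\big(\psi(e^{i\pi j/n})\big)=n\sum_{l\equiv n\ (\mathrm{mod}\ 2n)}\hat g_l,$$
and $\hat g_{-l}=\hat g_l$. □

**Proof of Theorem 1(b).** Choose $a,b$ attaining $\mu$, and apply Lemma 3 with the map $\psi$ of Lemma 1. By (8) and Lemma 1(ii), every polynomial $g$ with unit coefficient norm satisfies
$$|\nu(g)|\le\frac n{\sinh(n\mu)}\sqrt{\frac{1+\rho}{1-\rho}}=:e_n .$$
By duality, $\sum_{h=0}^H|\nu(z^h)|^2\le e_n^2$ for every $H$. Taking $t=\min\{2,\varepsilon/e_n\}$ proves (3). The lower bound in (1) follows, since $n\le m$ and $\sinh(n\mu)\ge\frac12(1-e^{-2\mu})e^{-(D-1)\mu}e^{\mu m}$.

**Proof of Theorem 1(a).** Implied constants now depend only on $D$ and the factor spectra. Choose successively $\rho<r_0<r<r_1<1$ such that
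$$\mu(r_0,r)\le\mu/2,\qquad \operatorname{ph}(r,r_1)\ge e^{-\mu/2}.$$
Let $Z$ list the eigenvalues of $\Lambda$ and of $A$, with multiplicity. It has $N=m+D\le2m$ entries. Call $\lambda\in Z$ inner if $|\lambda|\le r_1$, and outer otherwise. Let $N_1\ge D$ and $N_2$ be the numbers of inner and outer entries. Put
$$B=\prod_{\lambda\ \rm inner}\varphi_\lambda,\qquad \Phi(z)=C(zI-\Lambda)^{-1}E-(zI-A)^{-1}.$$
For large $|z|$ we have $\Phi(z)=\sum_{h\ge0}\Delta_hz^{-h-1}$.

*Step 1: a polynomial that cancels the poles.* Define
$$\beta(z)=B(z)\prod_{\lambda\ \rm outer}\varphi_{r_1}(r_1z/\lambda).$$
Then $|\beta|\le1$ on $\overline{\mathbb D}$, and $|\beta|\ge e^{-N_2\mu/2}|B|$ on $|z|\le r$. Write $\beta=P/Y$, where $P$ is a constant multiple of $\prod_{\lambda\in Z}(z-\lambda)$ and $Y=\prod_{\lambda\in Z}(1-\alpha_\lambda z)$ with $|\alpha_\lambda|\le r_1$.

Let $\vartheta=\sqrt{r_1}$. On $|z|=1/\vartheta$ we have $|1/Y|\le(1-\vartheta)^{-N}$. Let $T$ be the Taylor polynomial of $1/Y$ consisting of the terms of degree less than $L_0N$. Cauchy's estimates give, on $\overline{\mathbb D}$,
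$$|1-YT|\le2^N(1-\vartheta)^{-N-1}\vartheta^{L_0N}\le\tfrac12,$$
for an integer $L_0$ depending only on $r_1$. Set $L=2(L_0+1)$. The polynomial $Q=PT=\beta YT$ has degree at most $Lm\le H$, and
$$|Q|\le\tfrac32\ \text{ on }\overline{\mathbb D},\qquad |Q|\ge\tfrac12e^{-N_2\mu/2}|B|\ \text{ on }|z|\le r .$$

*Step 2: from the loss to the interior of the disc.* Since $Q$ vanishes on $Z$ with multiplicity, $Q\Phi$ is a matrix polynomial. In its expansion at infinity, the lags $h>H$ contribute only negative powers. Thus $Q\Phi$ is the polynomial part of $Q\sum_{h=0}^H\Delta_hz^{-h-1}$.

By Parseval's identity, the squared Frobenius norms of its coefficients sum to at most $(3\varepsilon/2)^2$. Cauchy–Schwarz and the lower bound on $|Q|$ give
$$\|\Phi(z)\|_F\le\frac{3\varepsilon}{\sqrt{1-r^2}}\ \frac{e^{N_2\mu/2}}{|B(z)|}\qquad(|z|\le r,\ B(z)\ne0).\tag{9}$$

*Step 3: the contours.* Apply Lemma 1(i) on $[r_0,r]$ to $\prod_{\lambda\ \rm inner}\varphi_{|\lambda|}$. This gives $s\in[r_0,r]$ such that $|B|\ge e^{-N_1\mu/2}$ on the whole circle $|z|=s$.

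For each pair $a,b$ of eigenvalues from different factors, take the geodesic given by Lemma 2 for $B$. The integral of $1/|B|$ along it is $\lesssim e^{N_1\mu}/N_1$, because $\mu(a,b)\le\mu$. In particular $B$ has no zero on it.

These geodesics, at most $D^2$ in number, cut $\{|z|<s\}$ into finitely many hyperbolically convex cells. No point of $Z$ lies on a cell boundary, and no cell contains eigenvalues of two factors. Let $\Omega_k$ be the union of the cells meeting $\sigma_k$, and let $I_k=\{i:\lambda_i\in\Omega_k\}$. These sets are disjoint and depend only on the poles.

The residue theorem, summed over the cells of $\Omega_k$, gives
$$CP_{I_k}\Lambda^hE-A^h\Pi_k=\frac1{2\pi i}\oint_{\partial\Omega_k}z^h\Phi(z)\,dz .$$
Each arc bounds at most two cells. By (9), the Frobenius norm of the integral is therefore
$$\lesssim r^h\varepsilon\,e^{N_2\mu/2}\Big(\frac{e^{N_1\mu}}{N_1}+e^{N_1\mu/2}\Big)=r^h\varepsilon\,\frac{e^{N\mu}}N\Big(\frac N{N_1}e^{-N_2\mu/2}+Ne^{-N\mu/2}\Big).$$
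The last bracket is bounded, because $N/N_1\le1+N_2$. Also $e^{N\mu}/N\le e^{D\mu}e^{\mu m}/m$. This proves (2). The case $h=0$, together with $\operatorname{mis}\le1$, gives the upper bound in (1). □

### A.2 Proof of Theorem 2

**Lower bounds.** Choose eigenvalues $a,b$ from different factors at the least distance $\delta$. Apply Lemma 3 with
$$\psi(w)=\frac{a+b}2+\frac{a-b}4\,(w+w^{-1}).$$
The Laurent polynomial $\psi^h$ has degree $h$. Hence (8) gives $\nu(z^h)=0$ for $h<n$, and $|\nu(z^n)|=2n(\delta/4)^n$.

If $H<n$, the choice $t=2$ gives zero loss and misalignment one. If $H=n$, the choice $t=\min\{2,\varepsilon(4/\delta)^n/(2n)\}$ gives the lower bound in (4).

**Upper bound in (4).** Unmarked norms are operator norms. Put
$$\varepsilon_1=\sum_{h=0}^n\|\Delta_h\|\le\sqrt{n+1}\,\varepsilon,\qquad \eta=\kappa\,\varepsilon_1(128/\delta)^n .$$
We prove $\operatorname{mis}\le q\kappa\eta$. This is trivial if $\eta>1$, so assume $\eta\le1$. Since $\delta\le2$, we have $\varepsilon_1\le1/64$. In particular $CE=I+\Delta_0$ is invertible, and $\mathbb C^m=\operatorname{im}E\oplus\ker C$.

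*Step 1: a Schur complement.* Use the columns of $E$, followed by a basis of $\ker C$, as a basis of $\mathbb C^m$. Write $\Lambda$ in blocks $\Lambda_{ij}$ in this basis, so that $\Lambda_{22}$ has size $n-1$. For $f(w)=C(I-w\Lambda)^{-1}E$, block inversion gives
$$f(w)^{-1}=\big[I-w\Lambda_{11}-w^2\Lambda_{12}(I-w\Lambda_{22})^{-1}\Lambda_{21}\big](CE)^{-1}.$$
Define
$$T=I-wA,\qquad \Theta=T-f^{-1},\qquad p(w)=\det(I-w\Lambda_{22})=\prod_{i=1}^{n-1}(1-\zeta_iw).$$
By the adjugate formula, $p\Theta$ is a matrix polynomial of degree at most $n$. When $n=1$, the term containing $\Lambda_{22}$ is absent and $p=1$.

*Step 2: the numerator.* On matrix power series modulo $w^{n+1}$, use the submultiplicative norm $\|\sum_hX_hw^h\|_*=\sum_{h\le n}\|X_h\|$. With $\Delta=\sum_h\Delta_hw^h$ we have $f=T^{-1}+\Delta$. Hence
$$\Theta=T\Delta T\,(I+\Delta T)^{-1},\qquad \|\Theta\|_*\le\frac{4\varepsilon_1}{1-2\varepsilon_1}\le8\varepsilon_1 .$$
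Since $p\Theta$ has degree at most $n$, the norms of all its coefficients sum to at most $8\varepsilon_1\prod_i(1+|\zeta_i|)$.

Let $F(z)=C(zI-\Lambda)^{-1}E=z^{-1}f(1/z)$. Then $F^{-1}=zI-A-\Sigma$, where
$$\Sigma(z)=z\Theta(1/z)=\frac{z^n\,(p\Theta)(1/z)}{\prod_i(z-\zeta_i)} .$$
Consequently,
$$\|\Sigma(z)\|\le8\varepsilon_1\,2^n\prod_{i=1}^{n-1}\frac{1+|\zeta_i|}{|z-\zeta_i|}\qquad(|z|\le2).\tag{10}$$

*Step 3: the denominator.* Put $s_i=\operatorname{dist}(\zeta_i,\operatorname{spec}A)$, so that $1+|\zeta_i|\le2+s_i$. By Chebyshev's theorem, a monic polynomial of degree $j$ has modulus at least $(l/4)^j$ somewhere on any real interval of length $l$. So there is $s\in[\delta/4,\delta/2]$ with
$$\prod_{i:\,s_i\le2}|s-s_i|\ge(\delta/16)^{\#\{i:\,s_i\le2\}} .$$

Suppose $\operatorname{dist}(z,\operatorname{spec}A)=s$. Then $|z|\le2$ and $|z-\zeta_i|\ge|s-s_i|$. In (10), each factor with $s_i\le2$ has numerator at most $4$. Each factor with $s_i>2$ is at most $(2+s_i)/(s_i-1)\le4\le64/\delta$. The product is therefore at most $(64/\delta)^{n-1}$, and
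$$\|\Sigma(z)\|\le16\,\varepsilon_1(128/\delta)^{n-1}.$$

At such a point, $R=(zI-A)^{-1}$ satisfies $\|R\|\le\kappa/s\le4\kappa/\delta$. Hence $\|R\Sigma\|\le\eta/2\le1/2$. It follows that $F=(I-R\Sigma)^{-1}R$ is holomorphic at $z$, and $\|F-R\|\le\kappa\eta/s$.

*Step 4: integration.* The sets $\Omega_k=\{z:\operatorname{dist}(z,\sigma_k)<s\}$ are disjoint. Each boundary has length at most $2\pi sq$ and consists of points at distance exactly $s$ from $\operatorname{spec}A$. Let $I_k=\{i:\lambda_i\in\Omega_k\}$. A learned pole on a boundary has zero total residue, because $F$ is holomorphic there. Therefore
$$\|CP_{I_k}E-\Pi_k\|=\Big\|\frac1{2\pi i}\oint_{\partial\Omega_k}(F-R)\,dz\Big\|\le q\kappa\eta .$$
This proves (4).

**Sufficiency in (a).** Dividing $A$ and $\Lambda$ by $\max\{1,\|A\|\}$ preserves zero loss and leaves the misalignment unchanged. Now apply (4) with $\varepsilon=0$. □

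### A.3 Proof of Proposition 1

By (1), the inequality $\omega(m,Lm,\varepsilon)\le\tau$ holds if $e^{\mu m}/m\le\tau/(c_2\varepsilon)$. Since $\tau<1$, it fails if $e^{\mu m}/m>\tau/(c_1\varepsilon)$. In particular $m_\star(\varepsilon)$ exists for small $\varepsilon>0$.

The function $x\mapsto e^{\mu x}/x$ is increasing for $x>1/\mu$. As $y\to\infty$, the large solution of $e^{\mu x}/x=y$ satisfies $\mu x=\log y+\log\log y+O(1)$. Applying this with $y=\tau/(c_1\varepsilon)$ and with $y=\tau/(c_2\varepsilon)$ proves the formula. □
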